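# Partial Consistency of Higher Order: the Root-$n$ Threshold for Conditional Moment Models of Constant Rank, and Rates below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a scalar $\beta$ in the model $E(W\mid Z)=\Gamma(g(Z),\beta)$. Here $W$ is bounded, $\Gamma$ is a known smooth embedding whose derivatives satisfy a constant rank condition, and $g$ is an unknown $s$-Hölder function on $[0,1]^d$. The density of $Z$ is only known to be bounded above and away from zero. Let $k$ be the least order of a linear differential operator in the nuisance argument, without constant term, that reproduces $\partial_\beta\Gamma$. We prove that root-$n$ estimation is possible if $s>d/(2k)$ and impossible if $s<d/(2k)$. Below this threshold, and for scalar $g$, the minimax risk is $n^{-\gamma+o(1)}$ with
$$\gamma=\frac{ks+k_*\min(s,1)}{d+2k_*\min(s,1)},\qquad k_*=2\lfloor k/2\rfloor .$$
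This holds for all such $s$ when $k$ is even, and for $s\le2-2/k$ when $k$ is odd. The formula extends to vector $g$ under a linear independence condition, and to all these models when $k=2$ and $s\ge2$. The estimator treats $g$ as a collection of incidental parameters and uses blocks of two observations. For scalar $g$, $k=3$ and $s\ge2$, we show that blocks of three beat the formula.

## 1 Introduction

A semiparametric regression separates the effect of interest, described by a parameter, from the influence of other covariates, described by an unknown function. The standard example is the partially linear model $Y=X\beta+g(Z)+\varepsilon$. A basic question is how much must be assumed about $g$ before $\beta$ can be estimated well.

Cui, Lu and Peng (2014) approach this model through the partial consistency phenomenon of Neyman and Scott (1948). They group $I$ neighbouring observations and replace $g$ by one incidental parameter per group. For essentially one-dimensional $Z$, least squares is then root-$n$ consistent, with variance inflated by $I/(I-1)$. They close by suggesting that the idea should apply to broader semiparametric models. We examine how far it goes in the model
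$$E(W\mid Z=z)=\Gamma(g(z),\beta),\qquad z\in[0,1]^d, \tag{1.1}$$
where $W\in\mathbb R^p$, the function $g$ has $m$ components of smoothness $s$, and $\Gamma$ is known. The number of moments may exceed $m+1$. Taking $W$ to be a vector of indicators gives the conditionally parametric models of Severini and Wong (1992) with finitely many outcomes.

General semiparametric theory asks for a nuisance estimator converging faster than $n^{-1/4}$ (Newey, 1994), which requires $s>d/2$. Donald and Newey (1994) reach $s>d/4$ in the partially linear model. Robins et al. (2008, 2009) identify $d/4$ as the threshold for a class of functionals of quadratic type, and obtain the rate $n^{-4s/(d+4s)}$ below it from close pairs when $s<1$. Shen et al. (2020) give related bounds for variance estimation. Aronow and Lopatto (2026) settle the exponent for a constant variance under a rough design density: it is $2(s+1)/(d+4)$ when $1<s<d/4$. Hou and Li (2026) obtain a counterpart for pointwise treatment effects. In all these problems the nuisance interferes at second order.

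A separate literature constructs estimating equations that are insensitive to the nuisance to higher order. See Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). When such an equation fails to exist, it does not follow directly that every other estimator fails too. We are not aware of a minimax theory for (1.1) at general order.

In this paper we show that one integer $k$, computed by differentiating $\Gamma$, determines the root-$n$ threshold of every model (1.1) satisfying conditions (a)–(d) of the Appendix. These conditions require bounded $W$, a smooth embedding $\Gamma$ with derivatives of constant rank, and a design density bounded above and below. Under the further restrictions stated in the abstract, $k$ also determines the exponent below the threshold, and the answer depends on the parity of $k$.

Section 2 defines $k$, describes the estimators and states the results. Section 3 treats testing, Section 4 gives examples, and Section 5 discusses what remains open. Conditions and proofs are in the Appendix.

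## 2 Estimating conditional moment models under partial consistency

### 2.1 Review of partial consistency, and the order of a model

In the example of Neyman and Scott, the observations are normal with incidental means $u$ and common variance $b$. One observation per mean does not identify $b$, because dispersion of the means imitates an increase in variance. In terms of the first two moments, $\Gamma(u,b)=(u,u^2+b)$, this is the heat equation $\partial_b\Gamma=\frac12\partial_u^2\Gamma$.

For general $\Gamma$, put
$$\mathcal O_j(u,b)=\operatorname{span}\{\partial_u^\alpha\Gamma(u,b):1\le|\alpha|\le j\},\qquad k=\min\{j:\partial_b\Gamma\in\mathcal O_j\},$$
with $k=\infty$ if there is no such $j$. We call $k$ the *order* of the model. Under conditions (a) and (b) it does not depend on $(u,b)$, and $k\ge2$. If $k<\infty$, constancy of rank gives smooth coefficients $c_\alpha$ such that
$$\partial_b\Gamma=L\Gamma,\qquad L=\sum_{1\le|\alpha|\le k}c_\alpha(u,b)\,\partial_u^\alpha. \tag{2.1}$$

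We observe $n$ independent copies of $(Z,W)$ and write
$$R_n=\inf_{\hat\beta}\sup\{E(\hat\beta-\beta)^2\}^{1/2},$$
the supremum being over all laws satisfying (1.1) and (a)–(d). Throughout,
$$\sigma=\min(s,1),\qquad k_*=2\lfloor k/2\rfloor,\qquad \gamma(\ell)=\frac{ks+\ell\sigma}{d+2\ell\sigma}.$$
Note that $\gamma(\ell)<1/2$ exactly when $s<d/(2k)$.

### 2.2 Estimating $\beta$ at the root-$n$ rate

Fix a small $\kappa>0$ and divide $[0,1]^d$ into cubic cells of side $r\asymp n^{-(1-\kappa)/d}$. On a cell $C$, let $\phi$ be the vector of monomials of degree less than $s$ in the rescaled coordinates. The incidental parameter of the cell is
$$\theta_C=E\{(\phi(Z)\phi(Z)^\top,\ \phi(Z)W^\top)\mid Z\in C\}.$$
It determines the least squares polynomial approximation $\mu_C$ to $\mu=E(W\mid Z=\cdot)$ on $C$. Let $(\Xi_1,\Xi_2)$ be a smooth, compactly supported left inverse of $\Gamma$ on the parameter set. Then $v(z)=\Xi_1(\mu_C(z))$ approximates $g(z)$ on $C$.

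Let $\mathsf n(v,b)$ be the component of $\partial_b\Gamma(v,b)$ orthogonal to $\mathcal O_{k-1}(v,b)$. In analogy with the projected score of Waterman and Lindsay (1996), define
$$e(W;v,b)=\mathsf n^\top\{W-\Gamma(v,b)\}/|\mathsf n|^2 .$$
Taylor's formula gives
$$e(\Gamma(v+x,\beta);v,b)=(\beta-b)\{1+O(|x|+|\beta-b|)\}+O(|x|^k). \tag{2.2}$$

The kernel $e(W_i;v(Z_i),b)$ is a smooth function $H(\theta_C)$ of the incidental parameter. We take means $\hat\theta_0,\dots,\hat\theta_N$ from disjoint groups of $M\asymp n^\kappa$ pilot observations in the cell, and replace $H(\theta_C)$ by
$$\hat H=\sum_{i=0}^N\frac1{i!}H^{(i)}(\hat\theta_0)[\hat\theta_1-\hat\theta_0,\dots,\hat\theta_i-\hat\theta_0]. \tag{2.3}$$
A preliminary value $b$ is updated by adding the average of these corrected kernels. The update is repeated a fixed number of times on fresh subsamples.

**Theorem 1.** *Assume conditions (a)–(d) of the Appendix.*

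1. *If $s>d/(2k)$, in particular if $k=\infty$, then $R_n\asymp n^{-1/2}$.*
2. *If $s=d/(2k)$, then $R_n=n^{-1/2+o(1)}$.*
3. *If $s<d/(2k)$, then $n^{-\gamma(k)-o(1)}\le R_n\le n^{-ks/d+o(1)}$. Hence no estimator attains the root-$n$ rate uniformly.*

### 2.3 Extension below the root-$n$ threshold

The bias in (2.2) starts with a form $h(x)$ of degree $k$ in $x=g(Z)-v(Z)$. Two observations at distance $r\eta$, with $\eta$ small, have nearly the same $x$. If $k$ is even, we can combine them so that the bias becomes $h(x_1-x_2)$.

If $k$ is odd, the two observations enter $h(x_1-x_2)$ with opposite signs, and their sensitivities to $\beta$ cancel. We therefore replace only $k-1$ of the $k$ factors by differences. In both cases the bias is about $r^{ks}\eta^{k_*\sigma}$ and there are about $n\eta^d$ pairs, which leads to the exponent $\gamma(k_*)$. The next theorem shows when no estimator can do better.

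**Theorem 2.** *Assume (a)–(d) and $s<d/(2k)$.*

1. *If the independence condition (e) holds, or if $k=2$ and $s\ge2$, then $R_n\le n^{-\gamma(k_*)+o(1)}$.*
2. *If $k$ is even, or if $k$ is odd and $s\le2-2/k$, then $R_n\ge n^{-\gamma(k_*)-o(1)}$.*

*Case I: one nuisance function.* Condition (e) is automatic when $m=1$. Indeed, if $\mathcal O_j=\mathcal O_{j-1}$ for some $j\le k$, differentiating this relation gives $\mathcal O_k=\mathcal O_{j-1}$, contrary to the minimality of $k$.

**Corollary 1.** *Assume (a)–(d), $m=1$ and $s<d/(2k)$. Then*
$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\begin{cases}\dfrac{k(s+\sigma)}{d+2k\sigma},&k\text{ even},\\[3mm] \dfrac{ks+(k-1)\sigma}{d+2(k-1)\sigma},&k\text{ odd and }s\le2-2/k.\end{cases}$$

*Case II: models of order two.* Here the number of nuisance functions is arbitrary.

**Corollary 2.** *Assume (a)–(d), $k=2$ and $2\le s<d/4$. Then $R_n=n^{-2(s+1)/(d+4)+o(1)}$.*

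The restriction on $s$ for odd $k$ cannot simply be dropped.

**Proposition 1.** *Assume (a)–(d), $m=1$, $k=3$ and $2\le s<d/6$. Then $R_n\le n^{-\gamma'+o(1)}$, where*
$$\gamma'=\frac{3s}d+\frac{6(d-6s)}{d(3d+11)}>\frac{3s}d+\frac{6(d-6s)}{d(3d+12)}=\gamma(2).$$

*Remark 1.* For $\Gamma=(u,u^2+b)$, Corollary 1 returns the exponents of Aronow and Lopatto (2026), for bounded responses. Their bounds for that model have sharper remainders and need only fourth moments. Our lower bound borrows three ideas from their paper: randomizing the design density, isolating observations by cardinal polynomials, and measuring the cost of an expansion into products. The new ingredients are the use of (2.1), the cancellation for odd $k$, and Lemma 5. That lemma assembles priors from signed perturbations that overlap and depend on one another, as they do here when $L$ has variable coefficients.

*Remark 2.* For any smooth $\Gamma$, condition (b) holds near every point of an open dense set. The ranks with $j\le p+1$ are lower semicontinuous, hence locally constant on such a set. There $\mathcal O_j=\mathcal O_{j+1}$ for some $j\le p$, and differentiation shows that all later spaces coincide.

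## 3 Statistical inference for the parametric component

Fix an interior point $b_0$ of the parameter interval and consider
$$H_0:\beta=b_0\qquad\text{vs}\qquad H_1:|\beta-b_0|\ge n^{-a}.$$

**Corollary 3.** *Suppose both parts of Theorem 2 apply. If $0<a<\gamma(k_*)$, some test has both error probabilities tending to zero uniformly. If $a>\gamma(k_*)$, the two maximal error probabilities of any test sum to at least $1-o(1)$.*

For the first statement, reject when $|\hat\beta-b_0|>n^{-a}/2$ and apply Chebyshev's inequality. The second follows from the total variation bound (A.8).

## 4 Examples

The examples are worked out analytically. Conditions (c) and (d) are assumed in both.

**Example 1** (binary exposure with unknown propensity). Let $X\in\{0,1\}$, $P(X=1\mid Z)=\pi(Z)$ and
$$E(Y\mid X,Z)=F\{X\beta+g_0(Z)\}.$$
Here $Y$ is bounded, $F$ is smooth with $F'>0$, and $\pi$ and the conditional means stay away from the ends of their ranges. This covers the partially linear model and its logit and probit versions. With $W=(X,XY,(1-X)Y)$ and $g=(\pi,g_0)$,
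$$\Gamma=(\pi,\ \pi F(g_0+b),\ (1-\pi)F(g_0)).$$
The vectors $\partial_\pi\Gamma$, $\partial_{g_0}\Gamma$ and $\partial_\pi\partial_{g_0}\Gamma$ span $\mathbb R^3$, and $\partial_b\Gamma\notin\mathcal O_1$. Thus (b) holds and $k=2$. For $s=2$, the smoothness used by Cui, Lu and Peng, the minimax rate is $n^{-1/2}$ when $d\le7$ and $n^{-6/(d+4)+o(1)}$ when $d\ge8$, whatever the link.

**Example 2** (randomized doses). Let $X$ take $T\ge2$ distinct values $x_i$ with known positive probabilities, independently of $Z$. Let $Y$ be binary with $P(Y=1\mid X,Z)=F\{X\beta+g(Z)\}$, and let the parameter interval exclude zero. Up to known factors, the varying moments are $F(u+bx_i)$, $i\le T$.

For the complementary log-log link, $F^{(j)}(t)/F'(t)$ is a polynomial of degree exactly $j-1$ in $e^t$. Hence $\dim\mathcal O_j=\min(j,T)$. Moreover $\partial_b\Gamma\in\mathcal O_j$ if and only if $\log y$ agrees with a polynomial of degree less than $j$ at the $T$ points $y=e^{u+bx_i}$. The divided difference of order $T-1$ of the logarithm never vanishes, so $k=T$. In particular every order occurs. For Lipschitz $g$ we obtain:

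| Doses $T$ | Root-$n$ rate when | Minimax exponent otherwise |
|---|---|---|
| 2 | $d<4$ | $4/(d+4)$ |
| 3 | $d<6$ | $5/(d+4)$ |
| 4 | $d<8$ | $8/(d+8)$ |
| 5 | $d<10$ | $9/(d+8)$ |

For the probit link, $F^{(j)}(t)/F'(t)$ is a polynomial of degree $j-1$ in $t$ itself. Then $k=2$ for every $T$, and the first row applies.

## 5 Discussion

Under (a)–(d), the incidental parameter method attains the root-$n$ rate for every $s>d/(2k)$, and no method attains it for $s<d/(2k)$. Where both parts of Theorem 2 apply, blocks of two with bias-corrected incidental parameters also attain the optimal exponent below the threshold.

Our bounds do not determine the exponent for odd $k$ with $s>2-2/k$, or for models violating (e) outside Corollary 2. Proposition 1 shows that the shape of a block matters in the first of these cases. We have not treated points where the ranks change, subpolynomial factors, or adaptation to unknown $s$. The estimators are designed for their rates, and we make no claim about their constants.

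## Appendix: assumptions and proofs

The conditions are as follows. Condition (e) is used only where stated.

**(a)** $W$ takes values in a fixed bounded Borel set $\mathcal W\subset\mathbb R^p$. The sets $\mathcal U\subset\mathbb R^m$ and $\mathcal B\subset\mathbb R$ are compact boxes with nonempty interior, and $\beta\in\mathcal B$. On an open neighbourhood of $\mathcal U\times\mathcal B$, the map $\Gamma$ is $C^\infty$ and injective, has Jacobian of rank $m+1$, and takes values in the interior of the convex hull of $\mathcal W$.

**(b)** For each $j$, the dimensions of $\mathcal O_j$ and of $\mathcal O_j+\operatorname{span}(\partial_b\Gamma)$ are constant on that neighbourhood.

**(c)** $g$ maps $[0,1]^d$ into $\mathcal U$. Its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by a fixed $M_0>0$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M_0$.

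**(d)** $Z$ has a density with values in $[c_0,C_0]$, where $0<c_0<1<C_0$.

**(e)** The vectors $\partial_u^\alpha\Gamma$, $1\le|\alpha|\le k_*$, are linearly independent.

Constants may depend on the model and on $\kappa$, but not on $n$ or on the unknown law. We take $n$ large throughout.

### A.1 Upper bounds

By (d), the Gram matrix in $\theta_C$ has eigenvalues bounded above and below. Comparing $\mu_C$ with a Taylor polynomial shows that $\mu-\mu_C$ has $C^s$ norm $O(r^s)$ in the rescaled coordinates of $C$. Now
$$x(z):=g(z)-v(z)=\int_0^1\Xi_1'\{\mu_C+t(\mu-\mu_C)\}\,dt\;(\mu-\mu_C),$$
and the integral has bounded $C^s$ norm in these coordinates. Therefore, on each rescaled cell,
$$\|x\|_{C^s}\lesssim r^s,\qquad |v(z)-v(z')|\lesssim r^\sigma|z-z'|^\sigma. \tag{A.1}$$

A *kernel* is a function $\Phi(W_1,\dots,W_I;v_1,\dots,v_I,b)$ that is affine in each $W_i$ and smooth in the other arguments. On a block of observations it is evaluated at $v_i=v(Z_i)$. We multiply by smooth cutoffs that equal one at all possible true values. The kernel then becomes a function $H(\theta_C)$ with bounded derivatives of every order.

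**Lemma 1.** *Suppose a rule selects disjoint blocks from a subsample of size $\asymp n$, using the covariates only. Each block lies in one cell, each cell has at most $M$ blocks, and with probability $1-O(1/n)$ there are at least $J_n$ blocks. Suppose that on every block, uniformly in $b\in\mathcal B$,*
$$E(\Phi\mid\text{covariates})=(\beta-b)\{1+O(r^\sigma+|\beta-b|)\}+O(B_n).$$
*Then $R_n\lesssim B_n+J_n^{-1/2}+n^{-1/2}$.*

**Proof.** Split the sample into a fixed number of equal folds, and each fold into a pilot half and a main half. Choose $N$ with $\kappa(N+1)\ge1$, and let $M$ be a small multiple of $n^\kappa$. With probability $1-O(1/n)$, every half has at least $(N+1)M$ observations in every cell. Events of probability $O(1/n)$ can be ignored, since all estimates are kept in $\mathcal B$.

In the first fold, apply $\Xi_2$ to the mean of $M$ values of $W$ from one fixed cell, and project onto $\mathcal B$. By Hoeffding's inequality the result $b^{(0)}$ is within $n^{-c}$ of $\beta$ with probability $1-O(1/n)$. Here $c>0$ depends only on $\kappa,s,d$, and $r^\sigma\le n^{-c}$. Project all later iterates onto $\mathcal B\cap[b^{(0)}-n^{-c},b^{(0)}+n^{-c}]$.

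In a later fold, condition on the earlier folds, on the main covariates, and on the cell labels of the pilot observations. Averaging (2.3) over $\hat\theta_1,\dots,\hat\theta_N$ gives the Taylor polynomial of $H$ at $\hat\theta_0$, evaluated at $\theta_C$. So over the pilot data, $\hat H-H(\theta_C)$ has mean $O(M^{-(N+1)/2})=O(n^{-1/2})$ and second moment $O(1/M)$.

If a cell has $J_C\le M$ blocks, the sum of its corrected kernels has variance $O(J_C+J_C^2/M)=O(J_C)$. Different cells are conditionally independent. The average over all blocks thus has variance $O(1/J_n)$, and
$$\|b^{(t+1)}-\beta\|_2\lesssim n^{-c}\|b^{(t)}-\beta\|_2+B_n+J_n^{-1/2}+n^{-1/2}.$$
The claim follows after $\lceil1/c\rceil$ updates. $\Box$

**Upper bounds in Theorem 1.** Use $M$ single observations from each cell, with the kernel $e$. By (2.2) and (A.1), Lemma 1 applies with $J_n\asymp n$ and $B_n=r^{ks}\asymp n^{-(1-\kappa)ks/d}$. Take $\kappa$ small. If $k=\infty$, replace $k$ in the definition of $e$ by any integer exceeding $\max\{1,d/(2s)\}$. $\Box$

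**Lemma 2.** *Assume (e). There is a kernel for two observations with the following property. If $\rho\le\vartheta\le1$, $|x_i|\lesssim\rho$ and $|x_1-x_2|\lesssim\rho\vartheta$, then*
$$\Phi\big(\Gamma(v_1+x_1,\beta),\Gamma(v_2+x_2,\beta);v_1,v_2,b\big)=(\beta-b)\{1+O(\rho+|v_1-v_2|+|\beta-b|)\}+O(\rho^k\vartheta^{k_*}).$$
*If $k=2$, this holds without (e), provided that $\rho+|v_1-v_2|\lesssim\vartheta^2$.*

**Proof.** Write $F(x_1,x_2)$ for the left side at $\beta=b$. Since $\Phi$ is affine in each observation, (2.1) shows that the derivative in $\beta$ at $\beta=b$ is $(L_1+L_2)F$, where $L_i$ acts on $x_i$. It suffices to arrange that $F=O(\rho^k\vartheta^{k_*})$ and $(L_1+L_2)F(0)=1+O(|v_1-v_2|)$.

Let $h_i$ be the form of degree $k$ with which $e(\Gamma(v_i+x,b);v_i,b)$ begins. We identify it with a symmetric multilinear form. By (2.1) and (2.2), $L_ih_i(0)=1$.

By (e), a dual basis gives affine functions $e_\alpha(\cdot\,;v,b)$, $|\alpha|\le k_*$, depending smoothly on $(v,b)$, with $e_0=1$ and
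$$e_\alpha(\Gamma(v+x,b);v,b)=x^\alpha+O(|x|^{k_*+1}).$$
If a polynomial $P(x_1,x_2)$ has degree at most $k_*$ in each argument, let $P^\sharp$ be the kernel obtained by replacing each $x_i^\alpha$ by $e_\alpha(W_i;v_i,b)$. When $P$ is homogeneous, the function $F$ of $P^\sharp$ equals $P$ plus terms of higher total degree.

For even $k$, put $P=\frac12h_1(x_1-x_2)$ and start from $P^\sharp$. For odd $k$, put $P=h_1(x_1-x_2,\dots,x_1-x_2,x_1)$. Then $P-h_1(x_1)$ has degree at most $k-1$ in each argument, and we start from $e(W_1;v_1,b)+\{P-h_1(x_1)\}^\sharp$. In both cases
$$F=P+O(|x|^{k+1}),\qquad |P|\lesssim\rho^k\vartheta^{k_*},\qquad (L_1+L_2)P(0)=1+O(|v_1-v_2|).$$
Terms of degree above $k$ do not affect $(L_1+L_2)F(0)$, so we may alter them freely.

Expand $F$ in the monomials $(x_1-x_2)^\alpha x_1^{\alpha'}$, of degree $D=|\alpha|+|\alpha'|$. Suppose $D>k$ and $D+|\alpha|\le2k_*$. Then we can split $\alpha'=\alpha_1+\alpha_2$ with $|\alpha_i|\le k_*-|\alpha|$. Subtracting a multiple of $\{(x_1-x_2)^\alpha x_1^{\alpha_1}x_2^{\alpha_2}\}^\sharp$ removes the monomial. It changes only monomials with larger $D$, or with the same $D$ and larger $|\alpha|$. All such monomials can therefore be removed in lexicographic order of $(D,|\alpha|)$, with coefficients smooth in $(v_1,v_2,b)$.

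A remaining monomial of degree $D>k$ has $D+|\alpha|\ge2k_*+1\ge k+k_*$. Its size is at most a constant times
$$\rho^D\vartheta^{|\alpha|}\le\rho^k\vartheta^{D-k+|\alpha|}\le\rho^k\vartheta^{k_*}.$$
The Taylor remainder $O(\rho^{2k_*+1})$ obeys the same bound.

For the last assertion, the functions $e_\alpha$ with $|\alpha|=1$ exist by (a), with remainder $O(|x|^2)$. Take
$$\Phi=\tfrac12e(W_1;v_1,b)+\tfrac12e(W_2;v_2,b)-h_1(x_1,x_2)^\sharp .$$
Its derivative in $\beta$ at $x=0$, $\beta=b$ is one, and $F=\frac12h_1(x_1-x_2)+O(\rho^2|v_1-v_2|+\rho^3)$. $\Box$

**Proof of Theorem 2, part 1.** For $\ell\in\{k-1,k\}$, choose $\eta$ with $1/\eta$ an integer and
$$\eta\asymp n^{-(d-2ks)/\{d(d+2\ell\sigma)\}},\qquad\text{so that}\qquad n^{-ks/d}\eta^{\ell\sigma}\asymp(n\eta^d)^{-1/2}\asymp n^{-\gamma(\ell)}. \tag{A.2}$$
Here we take $\ell=k_*$. For small $\kappa$ we have $r\le\eta$.

Divide each cell into $\eta^{-d}$ equal subcubes. Keep the first two main observations of the cell if they fall in the same subcube. Given the cell labels, this happens independently across cells, with probability at least $\eta^d$ by the Cauchy–Schwarz inequality. Chernoff's bound allows $J_n\asymp r^{-d}\eta^d$.

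By (A.1), Lemma 2 applies with $\rho=r^s$ and $\vartheta=\eta^\sigma$. When $k=2$ and $s\ge2$, its extra condition holds because $r^s+r\eta\le2\eta^2$. Lemma 1 with $B_n=r^{ks}\eta^{k_*\sigma}$ gives $R_n\lesssim n^{-\gamma(k_*)+\kappa/2}$, and $\kappa$ is arbitrary. $\Box$

**Proof of Proposition 1.** Let $\delta=n^{-(d-6s)/\{d(3d+11)\}}$. Keep the first three main observations of a cell if, in rescaled coordinates, $\delta/2\le|z_1-z_3|\le\delta$ and $z_2$ is within $\delta^2$ of its orthogonal projection $(1-\tau)z_1+\tau z_3$ on their line, with $\tau\in[1/3,2/3]$. By (d), this has probability $\gtrsim\delta^d\cdot\delta\cdot\delta^{2(d-1)}$. Hence $J_n\asymp r^{-d}\delta^{3d-1}$.

Since $s\ge2$, (A.1) gives $y:=(1-\tau)x_1-x_2+\tau x_3=O(r^s\delta^2)$. As $m=1$, the argument before Corollary 1 shows that $e_\alpha$ exists for all $\alpha\le3$, with remainder $O(|x|^4)$. Use the kernel $h_1(y)^\sharp/\{-3\tau(1-\tau)\}$. Its derivative in $\beta$ at $x=0$, $\beta=b$ is $1+O(r)$, because $(1-\tau)^3-1+\tau^3=-3\tau(1-\tau)$. Its bias is $O(r^{3s}\delta^6+r^{4s})$, and $r^s\le r^2\le\delta^6$ for small $\kappa$. Lemma 1 gives $R_n\lesssim n^{-\gamma'+\kappa/2}$. $\Box$

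### A.2 Lower bounds

Fix an interior point $(u_0,b_0)$ and let $\mu_0=\Gamma(u_0,b_0)$. By (a), some finitely supported law $q_0$ on $\mathcal W$ has mean $\mu_0$ and a nonsingular covariance $\Sigma$. Put
$$q(w\mid u,b)=q_0(w)\big[1+(w-\mu_0)^\top\Sigma^{-1}\{\Gamma(u,b)-\mu_0\}\big].$$
Near $(u_0,b_0)$ this law has mean $\Gamma(u,b)$, is bounded below on its support, and satisfies $\partial_bq=Lq$. Taking $g\equiv u_0$ and two values of $b$ at distance $\asymp n^{-1/2}$ gives $R_n\gtrsim n^{-1/2}$.

Now let $s<d/(2k)$. Take $\ell=k$ in general, and $\ell=k-1$ in the odd case of Theorem 2. With $\eta$ as in (A.2), choose
$$r\asymp n^{-(1+\kappa)/d},\qquad \rho=c_1r^s,\qquad \epsilon=n^{-\kappa}\rho^k\eta^{\ell\sigma},\qquad b_t=b_0+t\epsilon\quad(0\le t\le1),$$
where $1/r$ is an integer. Fix an integer $K>1/\kappa$.

Let $Q=[-2,2]^d$. Choose a smooth $\psi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Choose a smooth $\chi$, supported inside $Q$, that equals one on $[-1,1]^d$. The *windows* are $Q_j=r(j+Q)$, $j\in\{0,\dots,1/r\}^d$. Two windows are *adjacent* if they meet. Each is adjacent to at most $\Delta=9^d$ windows, including itself.

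A *state* $\theta$ assigns two functions on $Q$ to each window. The first, $g_j$, takes values in $\mathbb R^m$ and has $C^s$ norm at most one. The second, $f_j$, is Borel with values in $[1-a,1+a]$. Put
$$g(z)=u_0+\rho\sum_j(\chi g_j)(z/r-j),\qquad f(z)=\prod_{j:\,z\in Q_j}f_j(z/r-j).$$
For small constants $c_1$ and $a$, the function $g$ satisfies (c), the normalized $f$ satisfies (d), and $f\ge3/4$. Let $P_{\theta,b}$ be the law of the Poisson process on $[0,1]^d\times\mathcal W$ with intensity $2n\lambda_{\theta,b}$, where
$$\lambda_{\theta,b}(z,w)=f(z)\,q(w\mid g(z),b).$$
We shall move a prior on $\theta$ so as to hide the motion of $b_t$.

**Step 1: interpolation in one window.** In Steps 1 and 2 we use the coordinates $Q$ of a fixed window. Consider $I\le K$ points $z=(z_1,\dots,z_I)$, with nuisance variables $u_1,\dots,u_I$. Write
$$\tilde\partial_i=\chi(z_i)\partial_{u_i},\qquad D_v=\sum_iv(z_i)\cdot\tilde\partial_i,\qquad \tilde c_\alpha=\psi\,c_\alpha(g(\cdot),b_t).$$
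The functions $\tilde c_\alpha$ are uniformly bounded and uniformly $\sigma$-Hölder. Since $\psi\chi=\psi$,
$$\mathcal L:=\sum_i\sum_\alpha\tilde c_\alpha(z_i)\tilde\partial_i^\alpha$$
is the operator $\sum_i\psi(z_i)L_i$ with its coefficients evaluated at $u_i=g(z_i)$.

An *expansion* of such an operator is a countable sum
$$\sum_\nu A_\nu\,\varphi_{\nu1}(z_1)\cdots\varphi_{\nu I}(z_I)\,D_{v_{\nu1}}\cdots D_{v_{\nu n_\nu}},\qquad|\varphi_{\nu i}|\le1,\quad\|v_{\nu i}\|_{C^s}\le1,\quad n_\nu\le k. \tag{A.3}$$
Its *cost* is $\sum|A_\nu|$. For a function of $z$ we omit the product of the $D$'s. For a function of $(x,z)\in Q\times Q^I$ we replace that product by one factor $v_\nu(x)$. Costs are submultiplicative up to constants. If $\zeta(x,z)$ has cost $X$ and $\zeta(z_i,z)=1\{i\in S\}$, then each component of $\sum_{i\in S}\tilde\partial_i$ has cost at most $X$.

**Lemma 3.** *There is a symmetric function $\Omega_I:Q^I\to[0,1]$ such that $\{\Omega_I\ne1\}$ has volume at most $\eta^d(\log n)^C$, and $\Omega_I\mathcal L$ has an expansion of cost at most $\eta^{-\ell\sigma}(\log n)^C$. Only the factors $\varphi_{\nu i}$ depend on the state or on $t$.*

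**Proof.** The case $I=1$ is immediate, with $\Omega_1=1$.

Let $H$ be smooth and compactly supported, and let $\delta\lesssim1$. On a fixed large torus, the Fourier coefficients of $H(\cdot/\delta)$ are proportional to $\delta^d\hat H(\delta\xi)$. Consequently
$$H\{(z_i-z_{i'})/\delta\}\text{ costs }O(1),\qquad H\{(x-z_i)/\delta\}\text{ costs }O(\delta^{-s}). \tag{A.4}$$

Take a smooth radial $\varphi\ge0$, supported in $1/2\le|x|\le2$, with $\sum_{\delta\in2^{\mathbb Z}}\varphi(x/\delta)=1$ for $x\ne0$. To an array of dyadic numbers $\delta_{ii'}\le8\sqrt d$, indexed by unordered pairs, attach the weight $\prod_{i<i'}\varphi\{(z_i-z_{i'})/\delta_{ii'}\}$. This weight costs $O(1)$.

Let $\delta\le\delta'$ be the two smallest entries of the array, with $\delta'=8\sqrt d$ if $I=2$. Call the array *good* if $\delta\delta'\ge\eta$ and $\prod_{i'\ne i}\delta_{ii'}\ge\eta$ for every $i$. Let $\Omega_I$ be the sum of the weights of the good arrays. There are at most $(\log n)^C$ of them.

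If $\Omega_I(z)\ne1$, then the product of the distances along a star, or along two distinct pairs, is $O(\eta)$. These graphs are forests, so the corresponding differences can be used as independent coordinates. Integrating over them gives the volume bound. It remains to bound the cost of $\mathcal L$ on the support of one good weight.

Let $B$ be smooth, equal to one for $|x|\le1/8$ and to zero for $|x|\ge1/4$. Define
$$\zeta_{ii'}=B\Big(\frac{x-z_i}{\delta_{ii'}}\Big)\quad(s\le1),\qquad\zeta_{ii'}=\frac{\langle x-z_{i'},z_i-z_{i'}\rangle}{|z_i-z_{i'}|^2}\quad(s>1).$$
This function is one at $x=z_i$ and zero at $x=z_{i'}$. On the support of the weight, $(z_i-z_{i'})/|z_i-z_{i'}|^2$ equals $\delta_{ii'}^{-1}H\{(z_i-z_{i'})/\delta_{ii'}\}$ for a fixed vector function $H$ as above. So by (A.4), $\zeta_{ii'}$ costs $O(\delta_{ii'}^{-\sigma})$. Using $\prod_{i'\ne i}\zeta_{ii'}$, we see that $\tilde\partial_i$ costs $O(\eta^{-\sigma})$. Hence $\mathcal L$ costs $O(\eta^{-k\sigma})$, which settles the case $\ell=k$.

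Now let $k$ be odd and $s\le2-2/k$, so that $ks\le2(k-1)\sigma$. If $\delta'<16\delta$, then $B\{(x-z_i)/\delta\}$ isolates each point. The cost of $\mathcal L$ is then $O(\delta^{-ks})=O(\eta^{-(k-1)\sigma})$.

Suppose instead that $\delta'\ge16\delta$, and say $\delta=\delta_{12}$. Put $Y=\delta'^{-s}$ and $X=(\delta'/\delta)^\sigma Y$, so that $X\ge Y\gtrsim1$. The functions $B\{(x-z_i)/\delta'\}$ show that $\tilde\partial_1+\tilde\partial_2$, and each $\tilde\partial_i$ with $i\ge3$, cost $O(Y)$.

Next, $\tilde\partial_2$ costs $O(X)$, and hence so does $\tilde\partial_1$. For $s\le1$, use $\zeta_{21}$. For $s>1$, use $B\{(x-z_1)/\delta'\}\zeta_{21}$ and apply (A.4) to $xB(x)$.

We also claim that $\tilde c_\alpha(z_2)-\tilde c_\alpha(z_1)$ costs $O(\delta^\sigma)$ on $\{|z_1-z_2|\le2\delta\}$. Tile $Q$ by cubes $S$ of side $\delta$, with chosen points $x_S\in Q$ and $2\delta$-neighbourhoods $S^*$. On this set the difference equals
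$$\sum_S1_S(z_1)1_{S^*}(z_2)\big[\{\tilde c_\alpha(z_2)-\tilde c_\alpha(x_S)\}-\{\tilde c_\alpha(z_1)-\tilde c_\alpha(x_S)\}\big].$$
A sum $\sum_SU_S(z_1)V_S(z_2)$ is the average of $\{\sum\varsigma_SU_S(z_1)\}\{\sum\varsigma_SV_S(z_2)\}$ over all choices of signs $\varsigma_S$. The claim follows because the sets $S^*$ have bounded overlap.

For $|\alpha|=k$, oddness gives
$$\tilde c_\alpha(z_1)\tilde\partial_1^\alpha+\tilde c_\alpha(z_2)\tilde\partial_2^\alpha=\tilde c_\alpha(z_1)\{\tilde\partial_1^\alpha-(-\tilde\partial_2)^\alpha\}+\{\tilde c_\alpha(z_2)-\tilde c_\alpha(z_1)\}\tilde\partial_2^\alpha .$$
The first brace telescopes into $k$ products, each containing a component of $\tilde\partial_1+\tilde\partial_2$. The display therefore costs $O(X^{k-1}Y+\delta^\sigma X^k)=O(X^{k-1}Y)$. Terms of lower order, and terms with $i\ge3$, cost no more. Finally,
$$X^{k-1}Y=\delta^{-(k-1)\sigma}\delta'^{\,(k-1)\sigma-ks}\lesssim(\delta\delta')^{-(k-1)\sigma}\le\eta^{-(k-1)\sigma}.\qquad\Box$$

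**Step 2: signed moves of the state.**

**Lemma 4.** *There are a function $\omega$ on $[0,1]$, with $\int\omega=0$ and $\sup|\omega|=o(1)$, and maps $T_{j,y,t}$ of the set of states into itself, with the following properties. The map $T_{j,y,t}$ changes only $(g_j,f_j)$, in a way that depends only on the windows adjacent to $j$. For points $\xi_i=(z_i,w_i)$ in window $j$, put*
$$\mathcal E_I(\xi)=\int_0^1\omega(y)\prod_{i=1}^I\frac{\lambda_{T_{j,y,t}\theta,\,b_t}(\xi_i)}{\lambda_{\theta,b_t}(\xi_i)}\,dy+\epsilon\sum_{i=1}^I\psi(z_i)\,\partial_b\log q(w_i\mid g(z_i),b_t).$$
*Then, uniformly in $\theta$, $t$ and $j$,*
$$|\mathcal E_I|\lesssim\epsilon(1-\Omega_I)+n^{-1}\quad(I\le K),\qquad|\mathcal E_I|\le C^I\quad(I\ge1). \tag{A.5}$$

**Proof.** Fix $I\le K$ and one term $\prod_i\varphi_i(z_i)\,D_{v_1}\cdots D_{v_{n'}}$ of (A.3). Consider the replacements
$$f_j'=\tau_0+\sum_{i=1}^I\tau_i\varphi_if_j,\qquad g_j'=\varrho_0g_j+\sum_{i=1}^{n'}\varrho_iv_i .$$
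They give a state whenever $|\tau_0-1|\le a/2$, $|\tau_i|\le a/(4K)$ for $i\ge1$, and all $|\varrho_i|\le1/(k+1)$.

For $0\le I'\le K$, the product $\prod_{i\le I'}(f_j'/f_j)(z_i)$ is a homogeneous polynomial of degree $I'$ in $\tau$. Its coefficient of the monomial $\tau_1\cdots\tau_I$ is zero unless $I'=I$. In that case it is $I!$ times the symmetrization of $\prod_i\varphi_i(z_i)$. By Lagrange interpolation, this coefficient is a fixed linear combination of values at finitely many admissible $\tau$.

Let $g'$ be the function $g$ after the replacement. The product $\prod_{i\le I}q(w_i\mid g'(z_i),b_t)$ is a smooth function of $\rho(\varrho_0-1),\rho\varrho_1,\dots,\rho\varrho_{n'}$. It is within $O(\rho^{N+1})$ of its Taylor polynomial of degree $N\ge k$. Its derivative $\partial_{\varrho_1}\cdots\partial_{\varrho_{n'}}$ at $\varrho=(1,0,\dots,0)$ is $\rho^{n'}D_{v_1}\cdots D_{v_{n'}}\prod_iq$. Up to $O(\rho^{N+1})$, this derivative is again a fixed linear combination of values at admissible $\varrho$. Choose $N$ with $\rho^{N+1}\le1/n$.

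Take the product of the two linear combinations and multiply it by $-\epsilon A_\nu\rho^{-n'}/I!$. Sum over the terms of the expansion of $\Omega_I\mathcal L$ and over $I\le K$. The result is a countable signed combination of moves whose weights do not depend on $\theta$, $t$ or $j$. The weights sum to zero, by the case $I'=0$. Their absolute sum is at most
$$C\epsilon\rho^{-k}\eta^{-\ell\sigma}(\log n)^C=Cn^{-\kappa}(\log n)^C=o(1).$$
Give each move a subinterval of $[0,1]$ of length proportional to its absolute weight. This defines $\omega$ and $T$.

The operator $\Omega_I\mathcal L$ and each $D_v$ are invariant under relabelling the points, so symmetrizing the $\varphi$ factors does not change the sum. As $Lq=\partial_bq$, for $I\le K$ the integral in $\mathcal E_I$ equals
$$-\epsilon\,\Omega_I\sum_i\psi(z_i)\,\partial_b\log q(w_i\mid g(z_i),b_t)+O(1/n).$$
This gives the first bound. The second holds because the intensity ratios are bounded. $\Box$

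**Step 3: from signed moves to priors.** Moves in nonadjacent windows commute, and this is all that the next lemma needs. Its proof uses the heaps of Cartier and Foata (1969) and Viennot (1986).

It also uses the following case of the theorem of Kotecký and Preiss (1986). In a finite graph, call two connected vertex sets *compatible* if no vertex of one equals or is adjacent to a vertex of the other. Suppose weights $w(V)$ on connected sets satisfy
$$\sum_{V'\text{ incompatible with }V}|w(V')|\,e^{|V'|}\le|V|\quad\text{for every }V. \tag{A.6}$$
Then the sum of $\prod w(V)$ over all families of pairwise compatible sets is nonzero.

**Lemma 5.** *Suppose $\int\omega=0$ and $\sup|\omega|$ is below a constant depending only on $\Delta$. Then there are probability measures $\nu_t$ on states, $0\le t\le1$, such that for bounded measurable $G$,*
$$\int G\,d\nu_t=\int G\,d\nu_0+\int_0^t\sum_j\iint\omega(y)\,G(T_{j,y,t'}\theta)\,dy\,\nu_{t'}(d\theta)\,dt'. \tag{A.7}$$

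**Proof.** A *heap* is a finite word in the window labels, modulo exchanges of consecutive nonadjacent letters. Its *pieces* are the first, second and later occurrences of each label. A *marked heap* carries a pair $(y,t)\in[0,1]^2$ on each piece. Applying its moves in order to a fixed initial state gives a well-defined state. It is therefore enough to construct the measures on marked heaps.

Give each heap the weight $\varpi^{\#\text{pieces}}$, where $\varpi=1/(4\Delta)$. We check that the total weight is finite. Put each piece in the lowest layer above all earlier pieces in adjacent windows. The layers are sets of windows and determine the heap. Every window in a layer after the first is adjacent to one in the preceding layer. By induction on the number of further layers, the continuations above a layer $V$ have total weight at most $2^{|V|}$, because $(1+2\varpi)^{\Delta|V|}\le2^{|V|}$. Let $\nu_0$ be the normalized weight, with independent uniform marks.

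Define a finite signed measure $\nu_t$ as follows. To a heap drawn from $\nu_0$, append a word $(j_1,y_1,t_1)\cdots(j_N,y_N,t_N)$ with $t_1<\dots<t_N\le t$. Weight it by $\prod_i\omega(y_i)\,dy_i\,dt_i$, and sum over $N\ge0$ and over the labels. Isolating the last appended letter gives (A.7). Taking $G=1$ shows that $\nu_t$ has total mass one. It remains to prove that $\nu_t$ is positive.

Fix a marked heap. Call a set $S$ of its pieces *removable* if:

- all its time marks are at most $t$; and
- whenever a piece is in $S$, every later piece in an adjacent window is in $S$ and has a larger time mark.

Apart from ties in the times, removable sets correspond exactly to the ways of producing the heap by appending a time-ordered word. Hence
$$\frac{d\nu_t}{d\nu_0}=\sum_{S\text{ removable}}\ \prod_{x\in S}\frac{\omega(y_x)}{\varpi}.$$

Split the set of windows occupied by $S$ into connected components. Then $S$ is removable if and only if its part in each component is removable. The density is thus a sum of $\prod w(V)$ over compatible families, where $w(V)$ collects the removable sets that occupy exactly $V$.

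A removable set is determined by how many final pieces it takes from each window. With $\iota=\sup|\omega|/\varpi$, this gives $|w(V)|\le\{\iota/(1-\iota)\}^{|V|}$. At most $(e\Delta)^N$ connected sets of size $N$ contain a given vertex. So (A.6) holds for small $\iota$, and the density is nonzero. The same is true with $\omega$ replaced by $c\,\omega$ for every $c\in[0,1]$. The density is real, continuous in $c$, and equal to one at $c=0$. It is therefore positive. $\Box$

**Step 4: completion of the proofs of Theorems 1 and 2.** Let $\bar P_t=\int P_{\theta,b_t}\,\nu_t(d\theta)$, and let $\mathcal N$ denote the observed point process. By (A.7), the product rule and the partition of unity, for any event $A$ and almost every $t$,
$$\frac d{dt}\bar P_t(A)=\int E_{\theta,b_t}\Big(1_A\sum_jU_j\Big)\,\nu_t(d\theta),$$
where
$$U_j=\int\omega(y)\frac{dP_{T_{j,y,t}\theta,\,b_t}}{dP_{\theta,b_t}}\,dy+\epsilon\int\psi(z/r-j)\,\partial_b\log q\;d(\mathcal N-2n\lambda_{\theta,b_t}).$$
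Each $U_j$ has mean zero and depends only on the points in $Q_j$. Nonadjacent windows are independent under $P_{\theta,b_t}$, so $E(\sum_jU_j)^2\le\Delta\sum_jEU_j^2$.

We use the Poisson chaos expansion (Last and Penrose, 2017, Chapter 18). If an intensity is multiplied by $1+h$, the likelihood ratio has chaos kernels $h^{\otimes I}$. A centred variable with kernels $\mathcal K_I$ has variance $\sum_{I\ge1}\|\mathcal K_I\|^2/I!$, the norms being taken in $L^2$ of the powers of the intensity. Expanding $h^{\otimes I}$ in products of the ratios $1+h$, the kernels of $U_j$ are
$$\mathcal K_I(\xi)=\sum_{\emptyset\ne S\subset\{1,\dots,I\}}(-1)^{I-|S|}\,\mathcal E_{|S|}(\xi_S).$$
The score terms cancel in this sum unless $I=1$, as they should.

Let $\Lambda\lesssim nr^d\asymp n^{-\kappa}$ be the expected number of points in the window. The Cauchy–Schwarz inequality, (A.5) and Lemma 3 give
$$EU_j^2\le e^{2\Lambda}\sum_{I\ge1}\frac{2^I}{I!}\|\mathcal E_I\|^2\lesssim nr^d\big\{\epsilon^2\eta^d(\log n)^C+n^{-2}+n^{-\kappa K}\big\}.$$
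There are $O(r^{-d})$ windows, and $n\epsilon^2\eta^d\lesssim n^{-2\kappa}$ by (A.2). Since each $\nu_t$ is a probability measure, integration over $t$ gives
$$\sup_A|\bar P_1(A)-\bar P_0(A)|^2\lesssim n^{-2\kappa}(\log n)^C+n^{-1}+n^{1-\kappa K}\longrightarrow0. \tag{A.8}$$

Under every $P_{\theta,b}$ the number of points is Poisson with mean at least $3n/2$. It is therefore at least $n$ with probability tending to one uniformly. Given their number, the points are an independent sample from a law in the model with $\beta=b$. Apply any estimator or test to $n$ of them, chosen at random. By (A.8), it cannot distinguish $\beta=b_0$ from $\beta=b_0+\epsilon$. Hence
$$R_n\gtrsim\epsilon\asymp n^{-\gamma(\ell)-\kappa(1+ks/d)}.$$
As $\kappa$ is arbitrary, this proves the lower bounds in Theorems 1 and 2 and the second statement of Corollary 3. $\Box$
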